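# A short proof of the geometric convergence of noise-free SPSA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerencsér and Vágó showed that fixed gain SPSA, applied to a positive definite quadratic function with a small gain and no measurement noise, converges with probability 1 at a deterministic exponential rate, the same for almost every initial condition. We give a short, self-contained proof that needs neither the multiplicative nor the subadditive ergodic theorem. The rate exists because the $k$-th root $Z_k$ of the norm of a product of $k$ i.i.d. random contractions satisfies $\operatorname{Var} Z_k\le \mathrm{E}Z_k^2-\mathrm{E}Z_{2k}^2$, and this bound telescopes. We also give a direct proof of a geometric upper bound for smooth non-quadratic functions with an exponentially stable gradient flow, assuming a small gain and Bernoulli perturbations of geometrically decreasing size.

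*Keywords:* optimization; SPSA; products of random matrices; Lyapunov exponents.

## 1 Introduction

The purpose of this note is to give an elementary proof of the main theorem of Gerencsér and Vágó [4, Theorem 2.1] on simultaneous perturbation stochastic approximation (SPSA). This method, due to Spall [12], minimizes a function using two function values per step. The theorem concerns exact evaluations of a positive definite quadratic function and a small fixed gain. It says that for almost every initial condition, $k^{-1}$ times the logarithm of the error after $k$ steps converges almost surely to a deterministic negative constant.

In [4] the existence of the limit is obtained from Oseledec's theorem [10], and its sign from a stability theorem for random differential equations [3]. The sign also follows from a one-step mean square estimate, of the kind now standard for random gradient-free methods (cf. [9]). The real difficulty is the existence of the limit, which comes down to the Furstenberg–Kesten theorem [2]. That theorem is usually derived from Kingman's subadditive ergodic theorem. Short proofs of the latter are given in [13], [1] and [6]. They treat general stationary sequences and rest on combinatorial decompositions of the time axis.

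For independent sequences there is a second moment method, due to Kesten [7] and Hammersley [5], which is the closest antecedent of our argument. It solves a recursive inequality for the variances of a subadditive quantity along the sequences $m2^j$, and then fills the gaps by monotonicity. We borrow both the sequences and the use of monotonicity. Our simplification is to work with the $k$-th root of the norm instead of its logarithm. After a scalar normalization this root lies in $[0,1]$, so no lower bound or second moment of the logarithm is needed. Its variance is bounded directly by a telescoping difference, so there is no recursion to solve. A single inequality, (4) below, gives both this bound and the convergence of the means.

Apart from basic facts of integration theory, the proof uses only the scalar strong law of large numbers and Fekete's lemma: if $u_n\ge0$ and $u_{m+n}\le u_mu_n$ for all $m,n\ge1$, then $u_n^{1/n}$ converges. Section 4, which is independent of this proof, treats the non-quadratic case outlined in [4].

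## 2 The problem formulation

We write $|x|$ for the Euclidean norm on $\mathbb{R}^p$ and $\|A\|$ for the operator norm, and we set $\log0=-\infty$. The function to be minimized is $L:\mathbb{R}^p\to\mathbb{R}$, with gradient $G$ and minimizer $\theta^*$. The perturbations are random vectors $\Delta_k=(\Delta_{k1},\dots,\Delta_{kp})^T$, $k\ge1$, and $\Delta_k^{-1}$ denotes the vector of reciprocals of their components.

**Condition 2.1** *The variables $\Delta_{ki}$ are i.i.d., nonzero and symmetrically distributed, with $\mathrm{E}\Delta_{ki}^2<\infty$ and $\mathrm{E}\Delta_{ki}^{-2}<\infty$.*

This covers the Bernoulli perturbations of [4], which take the values $\pm1$ with equal probability. It also covers the bounded symmetric perturbations with finite inverse second moment used in [12].

Given perturbation sizes $c_k>0$, a gain $a>0$ and a deterministic initial condition $\widehat\theta_0$, fixed gain SPSA is the recursion

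$$
\widehat\theta_k=\widehat\theta_{k-1}-aH(k,\widehat\theta_{k-1}),\qquad
H(k,\theta)=\Delta_k^{-1}\,\frac{L(\theta+c_k\Delta_k)-L(\theta-c_k\Delta_k)}{2c_k}. \tag{1}
$$

If $L$ is quadratic with Hessian $A$, put

$$
M_k=\Delta_k^{-1}\Delta_k^TA,\qquad \kappa=\mathrm{E}\|M_1\|^2 .
$$

The entries of $\Delta_k^{-1}\Delta_k^T$ are $\Delta_{kj}/\Delta_{ki}$. Under Condition 2.1 they are square integrable, and those off the diagonal have mean zero. Hence $\kappa<\infty$ and $\mathrm{E}M_k=A$.

**Theorem 2.1** *Let $L$ be a quadratic function whose Hessian $A$ has smallest eigenvalue $\alpha>0$, and assume Condition 2.1. Let $0<a<2\alpha/\kappa$, so that $\rho=1-2a\alpha+a^2\kappa<1$. Then there is a deterministic $\lambda$, not depending on the sizes $c_k$, with $-\infty\le\lambda\le\frac12\log\rho<0$, such that for every $\widehat\theta_0$ outside a set of Lebesgue measure zero*

$$
\lim_{k\to\infty}\frac1k\log|\widehat\theta_k-\theta^*|=\lambda\qquad\text{with probability 1.} \tag{2}
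$$

*For every $\widehat\theta_0$ the upper limit is at most $\lambda$ with probability 1. If $\|M_1\|\le K$ almost surely and $aK<1$, then $\lambda\ge\log(1-aK)$, so $\lambda$ is finite.*

*Remark:* For Bernoulli perturbations one may take $K=p\|A\|$, so $\lambda$ is a finite negative number for all small $a$. For unbounded $M_1$ we allow the value $-\infty$, as does the multiplicative ergodic theorem used in [4].

## 3 The proof

We begin with the i.i.d. case of the Furstenberg–Kesten theorem, which we prove in full.

**Lemma 3.1** *Let $A_1,A_2,\dots$ be i.i.d. random $p\times p$ matrices with $\mathrm{E}\log^+\|A_1\|<\infty$, and let $Y_k=A_k\cdots A_1$. Then $Z_k=\|Y_k\|^{1/k}$ converges with probability 1 to a deterministic $r\in[0,\infty)$.*

*Proof.* Let $\nu_k=\max(1,\|A_k\|)$. By the strong law of large numbers, $(\nu_1\cdots\nu_k)^{1/k}$ converges almost surely to a finite constant. Replacing $A_k$ by $A_k/\nu_k$, we may therefore assume $\|A_k\|\le1$. Then

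$$
0\le Z_k\le1\quad\text{and}\quad\|Y_k\|\text{ is non-increasing in }k. \tag{3}
$$

The matrix $Y_{m+n}$ is the product of two independent matrices distributed as $Y_n$ and $Y_m$. So for $s>0$

$$
\mathrm{E}Z_{m+n}^{\,s}\le \mathrm{E}\big[Z_m^{\,sm/(m+n)}\big]\;\mathrm{E}\big[Z_n^{\,sn/(m+n)}\big]. \tag{4}
$$

First take $s=1$. Jensen's inequality gives $(\mathrm{E}Z_{m+n})^{m+n}\le(\mathrm{E}Z_m)^m(\mathrm{E}Z_n)^n$, so by Fekete's lemma $\mathrm{E}Z_n$ converges to some $r$.

Next take $s=2$ and $m=n$. We get $\mathrm{E}Z_{2n}^2\le(\mathrm{E}Z_n)^2$, that is,

$$
\operatorname{Var}Z_n\le\mathrm{E}Z_n^2-\mathrm{E}Z_{2n}^2 .
$$

Along $n=m2^j$, $j\ge0$, the right hand side telescopes, whence

$$
\mathrm{E}\sum_{j\ge0}\big(Z_{m2^j}-\mathrm{E}Z_{m2^j}\big)^2\le1 .
$$

The series is thus finite almost surely. Consequently, with probability 1,

$$
\lim_{j\to\infty}Z_{m2^j}=r\qquad\text{for every }m\ge1. \tag{5}
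$$

To fill the gaps, fix $N\ge2$. Every $k\ge N$ lies between $k'=m2^j$ and $k''=(m+1)2^j$ for some $j\ge0$ and $N\le m<2N$. Since $k''-k'\le k/N$, (3) gives

$$
Z_{k''}^{\,1+1/N}\le\|Y_{k''}\|^{1/k}\le Z_k\le\|Y_{k'}\|^{1/k}\le Z_{k'}^{\,1-1/N}.
$$

Only finitely many values of $m$ occur, so by (5) both $Z_{k'}$ and $Z_{k''}$ tend to $r$ as $k\to\infty$. All limit points of $Z_k$ therefore lie in $[r^{1+1/N},r^{1-1/N}]$. Let $N\to\infty$. ∎

*Proof of Theorem 2.1.* Central differences of a quadratic function are exact, so $H(k,\theta)=M_k(\theta-\theta^*)$. Hence

$$
\widehat\theta_k-\theta^*=Y_k(\widehat\theta_0-\theta^*),\qquad Y_k=A_k\cdots A_1,\qquad A_k=I-aM_k .
$$

Let $r$ be given by Lemma 3.1 and put $\lambda=\log r$. The assertion on the upper limit follows from $|Y_kx|\le\|Y_k\||x|$. The last assertion of the theorem follows from $|A_kx|\ge(1-aK)|x|$.

To bound $\lambda$ from above, note that for every $x$

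$$
\mathrm{E}|A_1x|^2=|x|^2-2a\,x^TAx+a^2\mathrm{E}|M_1x|^2\le\rho|x|^2. \tag{6}
$$

By independence, $\mathrm{E}|Y_kx|^2\le\rho^k|x|^2$. Summing over an orthonormal basis gives $\mathrm{E}\|Y_k\|^2\le p\rho^k$. Fatou's lemma and Jensen's inequality now yield

$$
r^2\le\liminf_{k\to\infty}\mathrm{E}\|Y_k\|^{2/k}\le\lim_{k\to\infty}(p\rho^k)^{1/k}=\rho .
$$

It remains to pass from norms to vectors, which is done by a standard volume estimate. Fix a sample point at which $\|Y_k\|^{1/k}\to r$. Let $v_k$ be a unit eigenvector for the largest eigenvalue of $Y_k^TY_k$, so that

$$
\|Y_k\|\,|v_k^Tx|\le|Y_kx|\le\|Y_k\|\,|x| .
$$

Within any fixed ball, the slab $\{x:|v_k^Tx|<k^{-2}\}$ has volume $O(k^{-2})$. By the Borel–Cantelli lemma for Lebesgue measure, almost every $x$ lies in only finitely many of these slabs, and for such $x$ we have $|Y_kx|^{1/k}\to r$. The set of pairs $(\omega,x)$ for which $|Y_k(\omega)x|^{1/k}\to r$ is measurable. By Fubini's theorem, for almost every $x$ this convergence holds with probability 1, which is (2). ∎

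*Remark:* The moment conditions on the perturbations are left unspecified in [4], so we note that first moments of $|\Delta_{ki}|$ and $|\Delta_{ki}|^{-1}$ already suffice for (2), with $\lambda<0$ for small $a$. For $|x|=1$ and any $y$, the inequality $t\le(1+t^2)/2$ and the triangle inequality give

$$
|x-y|\le1-x^Ty+\min\big(|y|^2/2,\;2|y|\big).
$$

Take $y=aM_1x$. By dominated convergence, $\mathrm{E}|A_1x|\le\rho_1=1-a\alpha+o(a)$ as $a\to0$, uniformly in $|x|=1$. Using this in place of (6), we get $\mathrm{E}\|Y_k\|\le p\rho_1^k$ and $r\le\rho_1$. The rest of the proof is unchanged.

## 4 The general case

For non-quadratic functions, a geometric upper bound is outlined in [4, Section 4], by an ODE method for a procedure with resetting. For Bernoulli perturbations such a bound follows directly by using $L$ as a Lyapunov function. The method is that of Polyak [11]. A similar result, with orthogonal random directions and exponentially decreasing perturbation sizes, is given in [8]. The assumption below is Conditions 2.1 and 2.2 of [4], with time rescaled and $L$ normalized.

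**Condition 4.1** *The function $L$ is three times continuously differentiable and has the unique minimizer $\theta^*=0$, with $L(0)=0$. For some $C_0,\sigma>0$, the solution $y(t,\xi)$ of $\dot y=-G(y)$, $y(0)=\xi$, satisfies, for all $\xi$ and $t\ge0$,*

$$
|y(t,\xi)|\le C_0e^{-\sigma t}|\xi|,\qquad\Big\|\frac{\partial y}{\partial\xi}(t,\xi)\Big\|\le C_0e^{-\sigma t}.
$$

**Theorem 4.1** *Assume Condition 4.1 and put $\mu=\sigma/C_0^2$. Let the perturbations be Bernoulli, with $c_k=\beta^k$ for some $0<\beta<1$. For every $\widehat\theta_0$ there is $a_0>0$ such that for $0<a<a_0$ the sequence (1) stays in the compact set $D=\{\theta:L(\theta)\le L(\widehat\theta_0)+1\}$ and, with probability 1,*

$$
\limsup_{k\to\infty}\frac1k\log|\widehat\theta_k|\le\frac12\log\max(1-a\mu,\beta^4)<0 .
$$

*Proof.* Along the flow $\frac{d}{dt}L(y)=-|G(y)|^2$, so $L(\xi)=\int_0^\infty|G(y(t,\xi))|^2dt$. Differentiating $y(t+s,\xi)=y(t,y(s,\xi))$ at $s=0$ gives $G(y(t,\xi))=\frac{\partial y}{\partial\xi}(t,\xi)G(\xi)$. Hence $L(\xi)\le C_0^2|G(\xi)|^2/(2\sigma)$. Next choose $T>0$ with $C_0e^{-\sigma T}\le1/2$. By the Cauchy–Schwarz inequality,

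$$
|\xi|/2\le|\xi-y(T,\xi)|\le\int_0^T|G(y(t,\xi))|\,dt\le(TL(\xi))^{1/2}.
$$

We have shown that

$$
|G(\xi)|^2\ge2\mu L(\xi),\qquad|\xi|^2\le4TL(\xi). \tag{7}
$$

In particular $D$ is compact.

Let $D'$ be the set of points at distance at most $\sqrt p$ from $D$, and let $B$ bound the norm of the Hessian on $D'$. Since $\Delta_k^{-1}=\Delta_k$, Taylor's formula gives, for $\theta\in D$,

$$
H(k,\theta)=(g+\varepsilon)\Delta_k,\qquad g=\Delta_k^TG(\theta),\qquad|\varepsilon|\le C\beta^{2k},
$$

where $C$ depends only on $p$ and the third derivatives of $L$ on $D'$. Choose $a_0$ so small that for $a<a_0$

$$
a\big(\sqrt p\,\max_D|G|+C\big)\le1,\qquad apB\le1,\qquad a\mu<1,\qquad\frac a2C^2\sum_{k\ge1}\beta^{4k}\le1 .
$$

By the first inequality, the segment from $\theta$ to $\theta-aH(k,\theta)$ lies in $D'$. By the second and Taylor's formula,

$$
L(\theta-aH(k,\theta))\le L(\theta)-ag(g+\varepsilon)+\frac a2(g+\varepsilon)^2=L(\theta)-\frac a2g^2+\frac a2\varepsilon^2 . \tag{8}
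$$

Dropping the term in $g^2$, we see by induction that $L(\widehat\theta_k)\le L(\widehat\theta_0)+\frac a2C^2\sum_{j\le k}\beta^{4j}$. Thus $\widehat\theta_k\in D$ for all $k$.

For fixed $\theta$ we have $\mathrm{E}g^2=|G(\theta)|^2$, and $\Delta_k$ is independent of $\widehat\theta_{k-1}$. So (7) and (8) give

$$
\mathrm{E}L(\widehat\theta_k)\le(1-a\mu)\,\mathrm{E}L(\widehat\theta_{k-1})+\frac a2C^2\beta^{4k}.
$$

With $q_0=\max(1-a\mu,\beta^4)$, iteration and (7) yield $\mathrm{E}|\widehat\theta_k|^2=O(kq_0^k)$. For each $q>q_0$ the series $\sum_kq^{-k}|\widehat\theta_k|^2$ therefore has finite expectation, and its terms tend to zero almost surely. Letting $q$ decrease to $q_0$ along a sequence completes the proof. ∎

*Remark:* If the truncation domain of [4] contains $D$, no resetting ever occurs, and Theorem 4.1 applies to the truncated procedure as well. Smaller truncation domains are not treated here. As in [4], the existence of the limit is not asserted for non-quadratic functions.
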